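# Optimal Random Clustering for RiteWeight: The Best Local Convergence Rate Is of Order n/M for Every Reversible Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

RiteWeight estimates a stationary distribution by repeatedly reweighting trajectories over random clusters. Its fixed point is known, but the speed with which it is approached depends on how the clusters are drawn. Here, we determine the best possible local rate, up to an absolute constant, for every irreducible reversible transition matrix on $M$ microstates. We consider independent, identically distributed partitions into at most $n$ clusters of arbitrary shape. No such law removes more than a fraction $(n-1)/(M-1)$ of the mean-square error per iteration for the worst infinitesimal error. For every matrix, some law attains a constant fraction of this limit, regardless of barrier heights or mixing time. That law also converges almost surely from any positive initial weights. It depends on the dynamics, and this is necessary: for $n<M$, every law fixed in advance has rate below $2^{n-M}$ on some reversible chain. The proof rests on a new geometric theorem, which gives trees with $O(M)$ edges and constant average stretch for squared lengths. The case $n=2$ removes the remaining logarithmic factor from the iteration count of cut-toggling Laplacian solvers. The results establish existence, and we do not give an efficient method for computing the law.

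## Significance

Reported RiteWeight calculations use up to a million iterations, and recent work seeks to shorten them by improving the clusters. The present report identifies how much any such effort can gain near the fixed point of a reversible model. With the best clusters, the iteration count is set by the number of microstates per cluster, and metastability plays no role.

## 1 Introduction

Short molecular dynamics trajectories rarely follow the steady state of interest, so they must be reweighted. Kania, Webber, Simpson, Aristoff and Zuckerman [1] introduced RiteWeight for this purpose. For random hyperplane clusters, they proved that its fixed point is the stationary measure of the microstate transition matrix.

The fixed point theorem gives no information about speed. In the synthetic Trp-cage test of [1], $10^4$ iterations were used with 1,000 clusters and $10^6$ with 10 clusters. Kania [3] found empirically that clustering in learned coordinates accelerates the method, and a recent review [2] notes the absence of a general convergence analysis. These observations raise the question of how fast RiteWeight can be with the best clusters.

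Part of the answer comes from numerical linear algebra. The coarse correction in aggregation methods acts on the error as a projection [4]. Random orthogonal projections converge at a rate governed by their mean, and taking a trace limits that rate [5, 6]. The difficulty is to approach the limit, because RiteWeight can only use corrections that are constant on clusters.

The closest earlier work concerns two clusters. In that case, linearized RiteWeight for a reversible chain is the cut-toggling method of Henzinger, Jin, Peng and Williamson [7], which is dual to the solver of [8]. They sample the cuts of one spanning tree and obtain the rate $1/\tau$, where $\tau$ is its total stretch. Low-stretch trees [9], including the recent logarithmic bound of [10], can be combined with sparsification [11] to give a rate of order $1/(M\log M)$. This is the best general bound we know to follow from earlier work. It cannot be improved using a single spanning tree, even on a square grid (Sec. 3.3).

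The present report proves that the trace limit is attained up to a constant, for every reversible chain and every number of clusters. First, we define the rate. Then, we summarize the results and their limitations. Formal statements and complete proofs are in the appendix.

## 2 RiteWeight algorithm

### 2.1 The algorithm

Let $P$ be the transition matrix on $M$ microstates. It does not change under reweighting [1]. Let $\mu_\alpha>0$ be the total weight of the segments that start in microstate $\alpha$. One iteration consists of the following steps.

1. Draw a partition $\mathcal C$ of the microstates into at most $n$ clusters.
2. Form $T_{IJ}=\mu(I)^{-1}\sum_{\alpha\in I,\beta\in J}\mu_\alpha P_{\alpha\beta}$ and find its stationary vector $\hat\pi$.
3. Replace $\mu_\alpha$ by $\mu_\alpha\hat\pi_I/\mu(I)$ for each $\alpha\in I$.

We call the distribution of $\mathcal C$ the *clustering law*.

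### 2.2 Analysis of RiteWeight convergence rate

Suppose $P$ is irreducible and reversible, with stationary measure $\pi$ and equilibrium fluxes $c_{\alpha\beta}=\pi_\alpha P_{\alpha\beta}$. The Dirichlet form

$$
\mathcal E(f,g)=\sum_{\{\alpha,\beta\}}c_{\alpha\beta}(f_\alpha-f_\beta)(g_\alpha-g_\beta)
$$

is an inner product on the space $V$ of functions modulo constants. We write $\|f\|^2=\mathcal E(f,f)$ and measure the error by $x=\log(\mu/\pi)\in V$.

To first order, an iteration replaces $x$ by $x-\Pi_{\mathcal C}x$. Here, $\Pi_{\mathcal C}$ is the orthogonal projection onto the functions that are constant on each cluster. The smallest eigenvalue $\gamma$ of $\mathbb E\,\Pi_{\mathcal C}$ is therefore the fraction of mean-square error removed in the worst direction. We call it the *gap*.

## 3 Results

Throughout this section, $P$ is irreducible and reversible, and the partitions are independent with a common law.

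### 3.1 The best clustering law

Theorem 1 gives an absolute constant $c_0>0$ such that, for every $P$ and $2\le n\le M$,

$$
c_0\,\frac{n-1}{M-1}\ \le\ \max_{\text{clustering laws}}\gamma\ \le\ \frac{n-1}{M-1}.
$$

Thus, for $n\le M/2$, the best law needs $\Theta\big((M/n)\log(1/\varepsilon)\big)$ iterations to reduce every infinitesimal error by a factor $\varepsilon\le 1/2$ in mean square. The law can be chosen so that the nonlinear algorithm converges almost surely from any positive weights, with at least this asymptotic rate.

### 3.2 Dependence on the dynamics

For $n<M$, every law chosen before seeing $P$ has a gap below $2^{n-M}$ on some chain with two metastable basins. This includes Voronoi and hyperplane clusters in features chosen without reference to the dynamics. However, knowing the equilibrium fluxes up to constant factors suffices for a gap of order $n/M$. Both statements are in Proposition 1.

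### 3.3 Cut toggling

Cut toggling solves a Laplacian system by shifting the potentials on one side of a random cut until the flow across the cut is correct. Its error evolves exactly by $x\mapsto x-\Pi_{\mathcal C}x$ with two clusters. Hence every connected weighted graph with $M\ge3$ vertices has a distribution on cuts for which $O(M\log(1/\varepsilon))$ steps reduce the expected squared energy error by $\varepsilon$. The distribution is independent of the right-hand side. On every graph, no fixed distribution achieves a smaller order.

A single spanning tree cannot do this. Take a square grid with unit weights, and suppose the cut of tree edge $t$ has size $w_t$ and probability $p_t$. Let $f$ be the potential of a unit current between the ends of $t$. Then $\|f\|^2\ge1/4$, and no other cut of the tree separates those ends. Testing the gap on $f$ gives $\gamma/4\le p_t/w_t$, so $\gamma\le4/\sum_tw_t=4/\tau$. Every spanning tree of the grid has total stretch $\tau=\Omega(M\log M)$ [12].

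### 3.4 Trees for squared lengths

Approximating distances by a tree costs a logarithmic average stretch in the worst case [12, 13]. Theorem 2 shows that the loss disappears when we add *squared* edge lengths along paths and allow $O(M)$ extra vertices. Its constant is independent of the dimension.

The construction treats two kinds of regions differently. A dense region is replaced by a much shorter network, whose edges we can afford to subdivide finely. A thin region contains a substantial piece that resembles a line, and one path serves that piece at all scales.

Several ingredients are borrowed. These are the minimax passage from trees to distributions [12], region growing [14], big Lipschitz pieces from quantitative rectifiability [15], and the layering by price used in network design [16].

## 4 Discussion and conclusions

For finite reversible models, the only unavoidable obstacle to fast local convergence is that an iteration adjusts $n-1$ of the $M-1$ degrees of freedom. The iteration counts reported in [1] also scale as $1/n$, although our theorem does not establish this scaling for Voronoi clusters.

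The results have several limitations. Reversibility excludes source–sink models and most unsymmetrized empirical matrices. We do not bound the time needed to reach the local regime, and we do not treat clusters adapted to the current error. The constant $c_0$ is extremely small, and the optimal clusters need not have a simple shape. Finding an efficiently computable law with a gap of order $n/M$ remains open.

## Appendix: Analysis of the optimal rate

### A.1 The optimal gap

**Definition 1 (Gap).** The gap of a clustering law is $\gamma=\min_{0\ne x\in V}\mathbb E\|\Pi_{\mathcal C}x\|^2/\|x\|^2$.

**Assumption 1 (Reversible microstate model).** The matrix $P$ is irreducible and reversible on $M\ge2$ microstates, and the initial weights are positive.

**Assumption 2 (Independent clusterings).** The partitions are independent and identically distributed, with at most $n$ clusters, where $2\le n\le M$.

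Let $x_k\in V$ denote the error after $k$ iterations.

**Lemma 1 (Local rate).** *Under Assumptions 1 and 2, for each $k\ge1$,*

$$
(1-\gamma)^{2k}\le\limsup_{x_0\to0}\frac{\mathbb E\|x_k\|^2}{\|x_0\|^2}\le(1-\gamma)^k .
$$

*Proof.* The matrix $T$ is irreducible, so an iteration is a smooth map $x\mapsto x'$ that fixes $0$. The difference $x'-x$ is constant on clusters. The new weights have zero net flux out of each cluster $J$, which means $\mathcal E(e^{x'},1_J)=0$. Linearizing these two conditions gives $x'=(I-\Pi_{\mathcal C})x+O(\|x\|^2)$.

The upper bound follows from $\mathbb E\|(I-\Pi_{\mathcal C})x\|^2\le(1-\gamma)\|x\|^2$. For the lower bound, take $x_0$ along an eigenvector of $\mathbb E\,\Pi_{\mathcal C}$ with eigenvalue $\gamma$, and use $\mathbb E\|x_k\|^2\ge\|\mathbb Ex_k\|^2$. ∎

**Theorem 1 (Optimal RiteWeight rate).** *There is an absolute constant $c_0>0$ such that, under Assumptions 1 and 2:*

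*(a) Every clustering law has $\gamma\le(n-1)/(M-1)$.*

*(b) Some clustering law, depending on $P$, has $\gamma\ge c_0(n-1)/(M-1)$. For this law and any positive initial weights, $\limsup_k\|x_k\|^{2/k}\le1-\gamma$ almost surely.*

The proof uses the following theorem, established in Secs. A.3 and A.4. The vertices of a tree are placed at points of $\mathbb R^d$, and $|t|$ is the distance between the ends of an edge $t$.

**Theorem 2 (Trees for squared lengths).** *There is an absolute constant $C$ with the following property. Let $Z$ be a set of $M$ points in $\mathbb R^d$ with any norm, and give each pair a weight $c_{xy}\ge0$. Then there is a tree with at most $CM$ edges, whose vertices include $Z$, such that*

$$
\sum_{\{x,y\}}c_{xy}\sum_{t\in\mathrm{path}(x,y)}|t|^2\le C\sum_{\{x,y\}}c_{xy}|x-y|^2 .
$$

*Proof of Theorem 1.* Part (a) is the standard trace bound [5]: each $\Pi_{\mathcal C}$ has rank at most $n-1$, and $\dim V=M-1$.

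For part (b), the minimax theorem gives

$$
\max_{\text{laws}}\gamma=\min_{X\succeq0,\ \operatorname{tr}X=1}\ \max_{\mathcal C}\operatorname{tr}(X\Pi_{\mathcal C}).
$$

Write $X=\sum_{i=1}^df_i\otimes f_i$, and regard $f=(f_1,\dots,f_d)$ as a map from microstates to Euclidean space. Extend $\mathcal E$ by summing over coordinates. Then $\|f\|=1$ and $\operatorname{tr}(X\Pi_{\mathcal C})=\|\Pi_{\mathcal C}f\|^2$.

Apply Theorem 2 to the image of $f$, adding the fluxes of microstates that share an image. Root the tree, and let $N\le CM$ be its number of edges. For an edge $t$, let $g_t$ equal its displacement vector on the microstates below $t$, and zero elsewhere. Then

$$
f=\sum_tg_t\ \text{ modulo constants},\qquad\sum_t\|g_t\|^2\le C .
$$

Delete $k=n-1$ independent uniform edges $t_1,\dots,t_k$. The components define a partition $\mathcal C$ with at most $n$ clusters, on each of which $g=(N/k)\sum_ig_{t_i}$ is constant. We have $\mathbb Eg=f$ and $\mathbb E\|g\|^2\le1+C^2M/k$. By the Cauchy–Schwarz inequality (compare [6]),

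$$
1=\big(\mathbb E\,\mathcal E(\Pi_{\mathcal C}f,g)\big)^2\le\mathbb E\|\Pi_{\mathcal C}f\|^2\ \mathbb E\|g\|^2. \tag{1}
$$

Hence some law has $\gamma\ge(1+2C^2)^{-1}(n-1)/(M-1)$. Mix it in equal proportions with the law that separates one uniformly chosen microstate from the rest. This loses at most a factor of two in the gap.

It remains to prove almost sure convergence for the mixture. Fix $\sigma\in(1-\gamma,1)$. By Lemma 1, there is $\varepsilon>0$ such that $\mathbb E\|x'\|^2\le\sigma\|x\|^2$ whenever $\|x\|\le\varepsilon$. Thus $\sigma^{-k}\|x_k\|^2$, stopped on leaving this ball, is a nonnegative supermartingale. Starting from $\|x\|\le\varepsilon/2$, with probability at least $3/4$ the process never leaves and $\|x_k\|^2=O(\sigma^k)$.

Now take any positive weights, and rescale $h=\mu/\pi$ so that $\max h=h_\omega=1$. Separating $\alpha$ from the rest replaces $h_\alpha$ by the flux-weighted average of $h$ at the other microstates, up to overall scale. Repeated sweeps over $\alpha\ne\omega$ are therefore Gauss–Seidel iterations for the positive definite Laplacian grounded at $\omega$. They drive $1-h\in[0,1]^M$ to zero uniformly in $h$.

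Consequently, from any state the ball of radius $\varepsilon/2$ is reached within a fixed number of steps with probability bounded below. The strong Markov property shows that some attempt succeeds almost surely. Let $\sigma\downarrow1-\gamma$. ∎

### A.2 Dependence on the dynamics

**Proposition 1.** *(a) If $n<M$, every law with at most $n$ clusters has $\gamma<2^{n-M}$ for some symmetric $P$ with positive entries.*

*(b) Suppose two Dirichlet forms satisfy $\tilde{\mathcal E}\le\mathcal E\le\kappa\tilde{\mathcal E}$. A law with gap $\tilde\gamma>0$ for $\tilde{\mathcal E}$ has gap at least $\tilde\gamma/\kappa$ for $\mathcal E$.*

*Proof.* (a) A partition refines at most $2^{n-1}-1$ of the $2^{M-1}-1$ bipartitions. So some $\{S,S^c\}$ is refined with probability $p<2^{n-M}$. For $\alpha\ne\beta$, set $P_{\alpha\beta}=1/M$ within each side and $P_{\alpha\beta}=\eta/M$ across, where $0<\eta<1$.

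Suppose a cluster meets both sides. A cluster-constant $g$ with $\max g-\min g=1$ then varies by at least $1/2$ on one side, so $\|g\|^2\ge1/(4M^2)$. Also $|\mathcal E(1_S,g)|\le\|1_S\|^2\le\eta/4$. Hence $\|\Pi_{\mathcal C}1_S\|^2\le\eta M^2\|1_S\|^2$. This gives $\gamma\le p+\eta M^2$, and we take $\eta$ small.

(b) Let $A=\mathbb E\,\tilde\Pi_{\mathcal C}$, let $\|f\|=1$, and set $g=\tilde\Pi_{\mathcal C}A^{-1}f$. Then $\mathbb Eg=f$ and $\mathbb E\|g\|^2\le\kappa\tilde{\mathcal E}(f,A^{-1}f)\le\kappa/\tilde\gamma$. Apply (1). ∎

### A.3 Reduction of Theorem 2 to one level

Fix a sufficiently large absolute constant $K$. The constants in $O(\cdot)$ below do not depend on $K$. Write $\ell(S)$ for the length of a minimum spanning tree of a finite set $S$.

An *instance* consists of a finite set $Z$ of at least two *terminals*, a finite list of *demands*, and a set of *bonds*. Demands and bonds are pairs of distinct terminals, and each demand $e$ has a weight $c_e\ge0$. The *volume* of the demands is $W=\sum_ec_e|e|$. If $F$ is the total length of the bonds, the *size* of the instance is

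$$
m=\ell(Z)+W+KF .
$$

**Lemma 2 (One level).** *Every instance has disjoint groups $S_i\subset Z$, new demands within each group, and a forest containing $Z$ that becomes a tree when each group is contracted, such that:*

*(a) Each bond lies within one group.*

*(b) $\sum_i\ell(S_i)=O(m/K)$, and the new demands have total volume $O(m\log^2K)$.*

*(c) The forest has length $O(K^7m)$.*

*(d) Complete the forest by a tree on each $S_i$, possibly with extra vertices. Give these trees arbitrary nonnegative edge lengths, with diameter at most $K\operatorname{diam}S_i$, and measure the forest edges by the norm. The resulting path distance $\rho$ has diameter at most $84K\operatorname{diam}Z$, and*

$$
\sum_{\text{demands}}c_e\rho(e)\le O(K^7m)+\sum_{\text{new demands}}c_e\rho(e).
$$

*Proof of Theorem 2.* The claim is trivial if all weights vanish. Otherwise, rescale so that $\operatorname{diam}Z=1$ and $\sum c_{xy}|x-y|^2=M$. Fix a minimum spanning tree of $Z$, and let $\lambda_j=K^{j/2}$ for $j\ge0$.

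The bonds at level $j$ are the edges of this tree shorter than $1/\lambda_j$. Their total lengths $F_j$ satisfy $\sum_j\lambda_jF_j\le2M$. A pair $\{x,y\}$ is *released*, as a demand of weight $c_{xy}$, at the first level with $|x-y|\ge1/\lambda_j$.

Level $0$ has the single terminal set $Z$. At level $j$, apply Lemma 2 to each instance with its weights divided by $\lambda_j^2$, and multiply the new weights by $\lambda_j^2$ afterward. The groups with at least two points are the instances at level $j+1$. They receive the new demands and the pairs released at level $j+1$.

This is well defined by (a). Indeed, the bonds at level $j+1$ are bonds at level $j$. A pair released at level $j+1$ has length below $1/\lambda_j$, so its path in the minimum spanning tree consists of level-$j$ bonds.

Let $m_j$ be the total size at level $j$, computed with the divided weights, and put $N_j=\lambda_jm_j$ and $N_{-1}=0$. By (b),

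$$
N_j\le O\big(K^{-1/2}\log^2K\big)N_{j-1}+K\lambda_jF_j+\sum_{\text{released at }j}c_{xy}|x-y|^2 .
$$

The first coefficient is at most $1/2$, so $\sum_jN_j=O(KM)$. In particular $m_j\to0$. Since all terminal sets are subsets of $Z$, the process stops.

Assemble the forests into one tree. For an edge $t$ created at level $j$, write $\lambda(t)=\lambda_j$, and call $|t|/\lambda(t)$ its *reduced length*. Apply (d) backward through the levels, with $\rho$ equal to $\lambda_j$ times the reduced distance. Its hypothesis holds at each level because $84K/\sqrt K\le K$. Together with (c), this gives

$$
\sum_t\lambda(t)|t|=O(K^8M),\qquad\sum_{\{x,y\}}c_{xy}\sum_{t\in\mathrm{path}(x,y)}\frac{|t|}{\lambda(t)}=O(K^8M). \tag{2}
$$

Repeatedly delete leaves outside $Z$. The remaining tree splits into at most $2M$ paths whose interior vertices have degree two and are not terminals. For one such path, let $A=\sum\lambda(t)|t|$ and $B=\sum|t|/\lambda(t)$. Its ends are at distance at most $\sqrt{AB}$.

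Replace the path by a straight segment divided into $\lfloor A\rfloor+1$ equal edges. Their squared lengths sum to at most $B$. The theorem now follows from (2). ∎

### A.4 Proof of Lemma 2

Let $\Gamma$ be a minimum spanning tree of $Z$, and add its edges to the demands with weight one. Identify each demand with a straight segment. Let $\nu$ be the sum of the arclength measures on the demands, each multiplied by its weight. Its total mass is $\ell(Z)+W$.

All balls are closed. For a family $H$ of balls, $\operatorname{rad}H$ is the sum of their radii, and $\ell(H)$ is the minimum spanning tree length of their centers.

**Step 1: Hubs.** Let $d_0$ be the least distance between terminals. For $s=d_0,2d_0,4d_0,\dots$, examine the terminals $y$ in turn. Declare $B(y,s)$ a *hub* if its part outside the earlier hubs has measure greater than $Ks$. Finally, for each bond $\{x,y\}$, add the hubs $B(x,|x-y|)$ and $B(y,|x-y|)$.

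The hubs have total radius at most $2m/K$. Each radius is below $2\operatorname{diam}Z$, since the first round with $s\ge\operatorname{diam}Z$ leaves uncovered mass at most $Ks$. For every terminal $y$ and every real $s\ge d_0$, rounding $s$ upward gives

$$
\nu\big(B(y,s)\setminus\text{hubs of radius at most }2s\big)\le2Ks. \tag{3}
$$

**Step 2: Chains.** For a finite family $\mathcal B$ of balls, let $\delta_{\mathcal B}(y,z)$ be the infimum, over polygonal paths from $y$ to $z$, of the length outside $\bigcup\mathcal B$. The function $\delta_{\mathcal B}(y,\cdot)$ is 1-Lipschitz and constant on each ball of $\mathcal B$. We will use the following fact.

> If $|y-z|>3\delta_{\mathcal B}(y,z)$, there is $H\subset\mathcal B$ with $\operatorname{rad}H>|y-z|/3$, and a path from $y$ through all its centers of length at most $3\operatorname{rad}H$.

We call $H$ a *chain from $y$*. To find it, take a path whose length $b$ outside the balls is less than $|y-z|/3$. Whenever the path meets a new ball, add that ball to $H$ and skip to the path's last point in it. Then $|y-z|\le b+2\operatorname{rad}H$, so $\operatorname{rad}H>|y-z|/3>b$. Visiting the centers in order takes length at most $b+2\operatorname{rad}H$.

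**Step 3: Cells and cores.** We build a hierarchy of *cells*. A cell $Y$ is a Borel subset of a ball of radius $r_Y$, centered at a terminal in $Y$. It has a family $\mathcal H_Y$ of hubs contained in $Y$, and we maintain the condition

$$
\text{every hub meeting }Y\text{ belongs to }\mathcal H_Y\text{ or has radius greater than }2r_Y. \tag{4}
$$

The top cell is a ball of radius $3\operatorname{diam}Z$, with all the hubs.

Each cell receives a finite *core* $S$ located in the cell. A cell containing one terminal is a leaf, and that terminal is its core. Any other cell has $r=r_Y\ge d_0$, so (3) and (4) give

$$
\nu\big(Y\setminus\textstyle\bigcup\mathcal H_Y\big)\le2Kr. \tag{5}
$$

Put $a=r/K^2$. Call a nonempty $H\subset\mathcal H_Y$ *tight* if $\ell(H)\le500\operatorname{rad}H$. There are three cases.

*Group cell.* Some tight family has $\operatorname{rad}H\ge a/80$. Choose a tight family $H_Y^*$ of largest total radius. Its centers form the core $S$, which is one of the groups in the lemma. Put $\mathcal H'=\mathcal H_Y\setminus H_Y^*$ and $R(y)=\operatorname{dist}(y,S)/100$.

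*Path cell.* The first case fails, and $Y$ contains a path of $\Gamma$ whose ends are more than $6a$ apart. Step 4 constructs the core $S$. Put $\mathcal H'=\mathcal H_Y$ and $R(y)=\operatorname{dist}(y,S)/100$.

*Star cell.* Both cases fail. The core is one new, nonterminal vertex placed at the center of the cell. Put $\mathcal H'=\mathcal H_Y$ and $R(y)=6a$.

In all cases, $R$ is $\frac1{100}$-Lipschitz and $6R\le r/8$ on $Y$.

**Step 4: The core of a path cell.** For each nonempty $H\subset\mathcal H_Y$ with $\ell(H)\le3\operatorname{rad}H$, choose one center $x_H$. Call $B(x_H,53\operatorname{rad}H)$ its *halo*; it contains all the centers of $H$. We construct a finite set $S$ of nonterminal points, and a path through them, with three properties.

- (i) No point of $S$ lies in a halo.
- (ii) The path has length at most $6Kr$. The distance along it between two points of $S$ is at most $30K^3$ times their norm distance.
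- (iii) The edges of $\Gamma$ that lie in $Y$ and meet $S$ have total length at least $a$.

By the Vitali covering lemma, some disjoint halos have triples that cover all the halos. Let $\mathcal B$ be these triples. The corresponding families $H$ are disjoint.

Let $y,z$ be the ends of the given path of $\Gamma$. Suppose $\delta_{\mathcal B}(y,z)\le2a$. Step 2 then gives a chain in $\mathcal B$ with $159\sum\operatorname{rad}H>2a$. The union of its families has spanning tree length at most $(3\cdot159+3)\sum\operatorname{rad}H$. This union is tight and has total radius above $a/80$, a contradiction. Thus $u=\delta_{\mathcal B}(y,\cdot)$ satisfies $u(z)>2a$.

For $t\in[0,2a]$, let $p(t)$ be the first point along the path where $u=t$. Let $g(t)$ be the length of the path up to $p(t)$ that lies outside $\bigcup\mathcal H_Y$. The function $g$ is nondecreasing, and $g\le2Kr$ by (5).

Since $u$ is constant on each ball of $\mathcal B$, the point $p(t)$ avoids all halos except for finitely many $t$. No chain in $\mathcal H_Y$ starts at a point outside the halos. For such a point, Step 2 gives

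$$
|p(t)-p(t')|\le3|g(t)-g(t')|\quad\text{for every }t'. \tag{6}
$$

Consider the closed intervals on which $g$ increases by more than $10K^3$ times the interval length. By the Vitali lemma with factor five, their union is covered by intervals of total length at most $5\cdot2Kr/(10K^3)=a$. Hence there is a set $A\subset[0,2a]$ of measure at least $a$ such that, for $t\in A$, the point $p(t)$ is neither a terminal nor in a halo, and

$$
|g(t)-g(t')|\le10K^3|t-t'|\quad\text{for every }t'. \tag{7}
$$

From each edge of the path that carries a point $p(t)$ with $t\in A$, choose one such point. Let $S$ be the chosen points, joined in order of $t$.

Property (i) is immediate. For (ii), sum (6) over consecutive points, then use (7) and $|t-t'|\le|p(t)-p(t')|$. Property (iii) holds because the 1-Lipschitz function $u$ maps the selected edges onto a set containing $A$.

**Step 5: Children.** In all three cases, every terminal $y\in Y$ outside the core satisfies

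$$
\delta_{\mathcal H'}(y,z)\le2R(y)\ \Longrightarrow\ |y-z|\le6R(y). \tag{8}
$$

Otherwise, there is a chain $H\subset\mathcal H'$ from $y$ with $\operatorname{rad}H>2R(y)$. Each case then gives a contradiction.

- In a group cell, connecting $H$ to $S$ costs at most $100R(y)+3\operatorname{rad}H\le53\operatorname{rad}H$. So $H_Y^*\cup H$ is a larger tight family.
- In a path cell, the same estimate puts a point of $S$ in the halo of $H$.
- In a star cell, $H$ is tight and has total radius above $12a$.

Start with $U=Y$. While $U$ contains a terminal $y$ outside the core, put $R=R(y)$ and $u=\delta_{\mathcal H'}(y,\cdot)$. Remove from $U$ the child

$$
X=U\cap\{u\le t\},
$$

where $t\in[R,2R]$ is chosen below. Its center is $y$, and we set $R_X=R$ and $r_X=6R$, as permitted by (8).

Each hub of $\mathcal H'$ is contained in $X$ or disjoint from it. Those contained in $X$ form $\mathcal H_X$. A hub of $H_Y^*$ meeting $B(y,6R)$ has radius at least $94R$, so (4) passes to $X$. In group and path cells, the children avoid the core. Radii shrink by a factor of at least eight, so the hierarchy is finite.

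To choose $t$, consider the demands contained in $U$ that have length at most $R$. Let $w(t)$ be the total weight of those on which $u$ takes values both at most $t$ and greater than $t$. Put $v(t)=\int_0^tw$. Since $u$ is 1-Lipschitz and takes finitely many values on $\bigcup\mathcal H'$,

$$
v(t)\le\nu\big((U\cap\{u\le t\})\setminus\textstyle\bigcup\mathcal H'\big). \tag{9}
$$

If $R<d_0$, then $v=0$. Otherwise, every hub of radius at most $12R$ that meets $Y\cap B(y,6R)$ belongs to $\mathcal H'$. In either event, (3), (8) and (9) give $v(2R)\le12KR$.

Thus $\log(v(t)+K^{-6}R)$ increases by at most $D=\log(1+12K^7)$ on $[R,2R]$. We can therefore choose $t$ so that $w_X=w(t)$ and $v_X=v(t)$ satisfy

$$
R_Xw_X\le D(v_X+K^{-6}R_X),\qquad v_X\le12KR_X. \tag{10}
$$

**Step 6: Total charge.** A demand is *cut at $Y$* if it is contained in $Y$ but in no child of $Y$. Each demand is cut exactly once.

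If a demand $e$ cut at $Y$ meets a child, let $X$ be the first such child in the order of removal. Set $R_e=R_X$ if $|e|\le R_X$. In all other situations, set $R_e=0$. The demands that receive $R_e=R_X$ from $X$ have total weight at most $w_X$. Define

$$
\kappa_e=|e|+R_e,\qquad J=\sum_ec_e\kappa_e .
$$

If a child $X'$ contains an endpoint of $e$, then $X$ exists and $R_X\le\kappa_e$. The Lipschitz bound $R_{X'}\le R_X+(6R_X+|e|+6R_{X'})/100$ gives

$$
R_{X'}\le2\kappa_e. \tag{11}
$$

Let $\beta(Y)$ count the pairs consisting of a terminal in $Y$ and an incident edge of $\Gamma$ not contained in $Y$. A fixed pair is counted along one descending sequence of cells. By (11), their radii sum to at most $14\kappa_e$. Therefore

$$
\sum_Yr_Y\beta(Y)\le28J. \tag{12}
$$

The top cell is not a star cell. Its children have radius at most $0.06\operatorname{diam}Z$, so every other cell misses a terminal. In such a cell, form the graph consisting of its terminals and the edges of $\Gamma$ it contains. Since $\Gamma$ is connected, this graph has at most $\beta(Y)$ components. In particular, $\beta(Y)\ge1$, and

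$$
\sum_{\text{all children }X}R_X\le5J. \tag{13}
$$

Each hub belongs to at most one family $H_Y^*$. The edges in property (iii) are cut at their path cell. Consequently,

$$
\sum_{\text{group cells}}\operatorname{rad}H_Y^*\le\frac{2m}K,\qquad\sum_{\text{group and path cells}}r_Y=O(K^2m). \tag{14}
$$

For a group cell, let $G_Y=\bigcup H_Y^*\setminus\bigcup\mathcal H'$, and set $G_Y=\emptyset$ for other cells. These sets are pairwise disjoint, because descendants inherit only hubs of $\mathcal H'$ and unrelated cells are disjoint. By (5) and (9), the children of a group or path cell satisfy

$$
\sum_Xv_X\le2Kr_Y+\nu(G_Y).
$$

In a star cell, the terminals of each component are within distance $6a=R$ of one another. Each component therefore contains at most one child center. By (10),

$$
\sum_Xv_X\le72\,r_Y\beta(Y)/K .
$$

Summing (10) and using (12)–(14), we find $J\le O(DK^3m)+O(D/K)J$. Since $K$ is large,

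$$
J=O(K^4m). \tag{15}
$$

**Step 7: The forest.** Choose one vertex of each core as the root of its cell. The *anchor* of a child is a vertex of the parent core nearest to the child's center. The forest consists of the paths from Step 4 and a link from each child's root to its anchor. Every terminal belongs to exactly one core, so contracting the groups produces a tree.

*Proof of (a).* Suppose both hubs of a bond $\{x,y\}$ belong to $\mathcal H_Y$, as they do in the top cell. Then $Y$ is not a leaf. If $x$ lies in its core, adding the hub $B(y,|x-y|)$ to $H_Y^*$ preserves tightness. By maximality this hub is already present, so $y$ lies in the same group. The same holds with $x$ and $y$ exchanged. If neither lies in the core, both hubs pass to the child containing $x$. The hierarchy is finite, so (a) follows.

*Proof of (c).* The link from a child $X$ has length at most $106R_X$ in a group or path cell, and at most $r_Y=K^2R_X/6$ in a star cell. Apply (13)–(15) and property (ii).

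*Proof of (b).* The bound on $\sum_i\ell(S_i)$ follows from tightness and (14).

For a demand $e$ cut at $Y$, give each endpoint the anchor of its child. An endpoint in the core is its own anchor. In a group or path cell, (11) puts each endpoint within $212\kappa_e$ of its anchor, so

$$
\text{the two anchors are at distance at most }425\kappa_e. \tag{16}
$$

In a group cell, create a new demand of weight $c_e$ between the anchors whenever they differ. Put $\Delta=500\operatorname{rad}H_Y^*$, so that $\Delta\ge\operatorname{diam}S$ and $\Delta\ge r_Y/K^2$. The new demand has length at most $425(|e|+\min(R_e,\Delta))$. By (10),

$$
\sum_{e\text{ cut at }Y}c_e\min(R_e,\Delta)\le D\sum_X\min\Big(1,\frac\Delta{R_X}\Big)v_X+DK^{-6}\sum_XR_X. \tag{17}
$$

Only children with $R_X\ge d_0$ contribute to the first sum on the right. For them, (9) gives $v_X\le\nu(X\cap G_Y)+\nu(X\setminus\bigcup\mathcal H_Y)$.

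For $s\ge\max(\Delta,d_0)$, all children with $R_X\le s$ lie within $107s$ of a fixed terminal of $S$. Their total measure outside $\bigcup\mathcal H_Y$ is at most $214Ks$. This follows from (3) and (4) if $107s\le r_Y$, and from (5) otherwise.

Divide the children into the range $R_X\le\Delta$ and the $O(\log K)$ dyadic ranges between $\Delta$ and $r_Y$. We obtain

$$
\sum_X\min\Big(1,\frac\Delta{R_X}\Big)v_X\le\nu(G_Y)+O(K\Delta\log K).
$$

Now sum (17) over the group cells. By (13)–(15), the new demands have volume

$$
O\big(m+Dm\log K+DK^{-2}m\big)=O(m\log^2K).
$$

*Proof of (d).* The tree on the core of $Y$ has $\rho$-diameter at most $6Kr_Y$, and each link to a child has length at most $2r_Y$. Since radii shrink geometrically, the whole tree below $Y$ lies within $\rho$-distance $14Kr_Y$ of its root. At the top cell, this gives the diameter bound.

Let $e$ be cut at $Y$. By (11), the radius bound and the link lengths from (c), each endpoint is within $\rho$-distance $O(K^2\kappa_e)$ of its anchor. In a star cell, the anchors coincide. In a path cell, their $\rho$-distance is $O(K^3\kappa_e)$ by (16) and property (ii). In a group cell, they coincide or form a new demand of weight $c_e$. Multiplying by $c_e$, summing, and applying (15) completes the proof. ∎
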